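\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{{\rm E}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\halmos}{\hfill$\Box$}

\begin{document}

\title{A Sharp Converse to the Geometric Law for Censored Extremes in Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the i.i.d.\ censoring model, let $N_n$ count the censored observations above the largest uncensored one in a sample of size $n$. Maller and Resnick showed that $N_n$ is asymptotically geometric when the lifetime and censoring distributions are Von Mises and their hazards are balanced. We find how far this can be reversed when the distributions are only assumed continuous. If a finite interval $I$ of nonnegative integers contains $0$ or has at most four elements, convergence of the single sequence $P[N_n\in I]$ forces an integrated balance condition, and hence a geometric limit, possibly degenerate at $0$ or $\infty$. For every other finite interval we construct models, with exponential censoring and a nearly constant periodic lifetime hazard, in which $P[N_n\in I]$ is exactly constant for $n>\max I$ although none of the probabilities $P[N_n=j]$ converges. Such models also exist for every finite set whose boundary points are sufficiently far apart.
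\end{abstract}

\section{Introduction}\label{intro}

When the longest observations in a survival study are censored, the Kaplan-Meier estimator ends in a level stretch. The number of observations on this stretch is used as evidence about cured individuals, so its behaviour when nobody is cured matters. Maller and Resnick \cite{MR} proved that it is asymptotically geometric if the lifetime and censoring distributions are of Von Mises type and their hazards are asymptotically proportional.

In this paper we ask how much of the geometric law is needed to recover the balance between the two distributions, when no tail regularity is assumed. One point probability is enough. So is the sum of two, three or four consecutive point probabilities. The sum of five is not enough, unless the five values include $0$.

\subsection{The Data Model}

Let $F$ and $G$ be proper continuous distribution functions on $(0,\infty)$, and let $0<p\le1$. The lifetimes $T_i^*$ have distribution function $pF$, with mass $1-p$ at infinity, and the censoring times $U_i$ have distribution function $G$. All these variables are independent. We observe $T_i=\min(T_i^*,U_i)$, and whether it is censored ($T_i^*>U_i$). We call $(p,F,G)$ a \emph{model}. Write
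\[
\Hbar(x)=P[T_1>x],\qquad \Hbar_c(x)=P[T_1>x,\ T_1^*>U_1],
\]
and let $\tau_H\le\infty$ be the right endpoint of $T_1$. Let $N_n$ be the number of censored values among $T_1,\dots,T_n$ that exceed the largest uncensored value, with $N_n=n$ if all are censored.

The \emph{Von Mises assumptions} of \cite{MR} are that $p=1$ and that, on a half-line $[x_0,\infty)$, $F$ and $G$ have absolutely continuous reciprocal hazard functions $f$ and $g$ with $f'(x)\to0$ and $g'(x)\to0$. Condition A of \cite{MR} is that $f/g$ has a finite limit $\kappa$. Under these hypotheses, with $\kappa>0$, Theorem 3.1 of \cite{MR} gives
\begin{equation}\label{geo}
\lim_{n\to\infty}P[N_n\ge j]=\theta^j,\qquad j=1,2,\dots,
\end{equation}
where $\theta=\kappa/(1+\kappa)$. For a general model the balance condition takes an integrated form.

\medskip\noindent{\bf Condition B.} The limit $\theta=\lim_{x\uparrow\tau_H}\Hbar_c(x)/\Hbar(x)\in[0,1]$ exists.

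\medskip
Call a set $I$ of nonnegative integers \emph{decisive} if Condition B holds in every model in which $P[N_n\in I]$ converges. Say that a finite set $I$ \emph{admits periodic counterexamples} if there is a $\kappa\in(0,\infty)$ such that, for every $\delta>0$, some model has the following three properties.
\begin{itemize}
\item[(a)] $p=1$, $G$ is unit exponential, and the reciprocal hazard $f$ of $F$ is periodic and real analytic, with $\sup(|f-\kappa|+|f'|)<\delta$.
\item[(b)] $P[N_n\in I]$ has the same value for all $n>\max I$.
\item[(c)] Condition B fails.
\end{itemize}
Our main result settles which finite intervals are decisive.

\begin{theorem}\label{main}
Let $I$ be a nonempty finite interval of nonnegative integers.
\begin{enumerate}
\item In any model, Condition B is equivalent to \eqref{geo}, with the same $\theta$.
\item If $I$ contains $0$, or has at most four elements, then $I$ is decisive.
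\item If $I$ does not contain $0$ and has at least five elements, then $I$ admits periodic counterexamples.
\end{enumerate}
\end{theorem}

By Parts 1 and 2, the geometric laws are the only possible limits in distribution of $N_n$, and Condition B is the exact hypothesis for them. Here $\theta=0$ and $\theta=1$ correspond to the point masses at $0$ and $\infty$. Moreover, in any model, either $P[N_n=j]$ converges for every $j$ or it converges for no $j$. Thus in Part 3 no point probability converges, while the sum over $I$ does not even depend on $n$.

Section \ref{prelim} reduces the problem to a nonlinear convolution equation and states the two results about that equation which we need. Section \ref{other} treats sets that are not intervals, and Section \ref{appl} gives examples and discusses earlier work. The proofs are in Sections \ref{pfs}--\ref{pfother}.

\section{Notation and Preliminary Results}\label{prelim}

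The variables $Z_i=-\log\Hbar(T_i)$ are unit exponential, and are almost surely ordered in the same way as the $T_i$. Write $Z_{(1)}>\dots>Z_{(n)}$ for their order statistics, and put $Z_{(n+1)}=0$. For $t\ge0$ let
\[
q(t)=P[T_1^*>U_1\mid Z_1=t],\qquad r(t)=P[T_1^*>U_1\mid Z_1>t].
\]
Since $r(-\log\Hbar(x))=\Hbar_c(x)/\Hbar(x)$, Condition B says that $r(t)\to\theta$ as $t\to\infty$.

For $k>0$ and a bounded function $h$ define
\[
K_kh(t)=\int_0^\infty ke^{-ks}h(t+s)\,\rmd s.
\]
With $D=\rmd/\rmd t$ we have $(1-D/k)K_kh=h$, almost everywhere, and everywhere if $h$ is continuous. In particular $r=K_1q$ satisfies $r'=r-q$ almost everywhere, so $r$ is Lipschitz.

For a nonempty finite set $I$ of nonnegative integers put
\[
\varepsilon_j=1_I(j)-1_I(j-1),\qquad d=1+\max I,\qquad a=\min\{j\ge1:\varepsilon_j\ne0\}.
\]
The nonzero $\varepsilon_j$ equal $\pm1$ and alternate in sign, and the last is $\varepsilon_d=-1$. We call $m=d-a$ the \emph{span} of $I$. An interval has span $0$ if it contains $0$; otherwise its span is its number of elements. Define
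\begin{equation}\label{Phi}
\Phi_I[r]=\sum_{j=0}^d\varepsilon_jK_{j+1}\cdots K_d(r^j),
\end{equation}
where an empty product of operators is the identity.

\begin{theorem}[Reduction to a convolution equation]\label{red}
In any model,
\begin{align}
P[N_n\ge j]&=\EE\,r(Z_{(j+1)})^j,&&1\le j\le n,\label{tail}\\
P[N_n\in I]&=\EE\,\Phi_I[r](Z_{(d+1)}),&&n\ge d.\label{rep}
\end{align}
Furthermore, $P[N_n\in I]\to c$ if and only if $\Phi_I[r](t)\to c$ as $t\to\infty$.
\end{theorem}

For an interval not containing $0$, the relation $\Phi_I[r]\to c$ becomes a differential equation of order $m$, with an increasing nonlinearity and a vanishing error term. The next theorem deals with such equations up to order four.

\begin{theorem}[Convergence up to order four]\label{lyap}
Let $1\le m\le4$ and $k_1,\dots,k_m>0$. Let $\varphi:\R\to\R$ be continuous and strictly increasing, with finitely many fixed points. Suppose that $x\in C^m[0,\infty)$, that $x,x',\dots,x^{(m)}$ are bounded, and that $x^{(m)}$ is Lipschitz. If
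\[
e:=\prod_{i=1}^m(1-D/k_i)\,x-\varphi(x)
\]
tends to $0$ at infinity, then $x(t)$ converges as $t\to\infty$.
\end{theorem}

The counterexamples come from linearising \eqref{Phi} at a constant $\theta$. This leads to the polynomial
\begin{equation}\label{Delta}
\Delta(\theta,z)=\sum_{j=a}^d\varepsilon_j\,\theta^{j-a}\prod_{k=a}^{j-1}\Bigl(1+\frac{1+z}{k}\Bigr),
\end{equation}
which has degree $m$ in each variable. The \emph{index} of an isolated zero of a map from the plane to $\C$ is the winding number of the map along a small circle about that zero.

\begin{theorem}[Construction of periodic models]\label{bif}
Let $I$ be finite, with span $m\ge1$. The map $(\theta,\omega)\mapsto\Delta(\theta,i\omega)$ has finitely many zeros in $(0,1)\times(0,\infty)$. If one of them has nonzero index, then $I$ admits periodic counterexamples.
\end{theorem}

\section{Other Sets of Values}\label{other}

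The obstruction in Theorem \ref{main} is not peculiar to intervals. It affects every finite set of large span. It need not affect infinite sets, and it disappears under the Von Mises assumptions.

\begin{theorem}\label{gen}
\begin{enumerate}
\item There is an absolute constant $m_0$ such that every finite set of span at least $m_0$ admits periodic counterexamples.
\item The set of all even nonnegative integers is decisive.
\item Under the Von Mises assumptions, if $P[N_n\in I]$ converges for one nonempty finite set $I$, then $f/g$ has a limit in $[0,\infty]$.
\end{enumerate}
\end{theorem}

By Part 1, a finite decisive set either contains all of $0,\dots,a-1$ or contains none of them, and its other elements lie in $[a,a+m_0)$. So, apart from the value of $a$, only finitely many patterns can be decisive. The constant $m_0$ given by our proof is very large, and we do not classify the sets of smaller span that are not intervals.

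\section{Examples and Applications}\label{appl}

\subsection{The role of the Von Mises assumptions}

Part 3 of Theorem \ref{gen} shows that, within the setting of \cite{MR}, Condition A is necessary for $N_n$ to have a proper limit law. Take $I=\{0\}$ and use Theorem \ref{red}. We find that $1-\Hbar_c/\Hbar\to k$ implies $f/g\to(1-k)/k$ for every $k\in[0,1]$. This is Theorem 2.3 of \cite{MR}, now with its endpoint cases included and no further hypothesis.

The periodic counterexamples have $g\equiv1$ and $\sup|f'|<\delta$. Hence the assumption $f'\to0$ in Part 3 of Theorem \ref{gen} cannot be replaced by any positive bound on $|f'|$, however small.

\subsection{Two sets which are not decisive}

\noindent{\it The set $\{1,2,3,4,5\}$.} The frequency $\omega_0$ in our construction solves
\[
\sum_{k=2}^6\arctan(\omega_0/k)=2\pi.
\]
Each term is less than $\pi/2$, which explains why five terms are needed. Numerically $\omega_0\approx12.2$ and $\kappa\approx0.25$. The resulting oscillation of $P[N_n=0]$ is very small, since the average in \eqref{tail} damps the fundamental harmonic of $r$ by a factor close to $|\Gamma(2+i\omega_0)|$. The example limits what can be proved, and we do not suggest that it would be visible in data.

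\medskip\noindent{\it The set $\{0,2\}$.} Here $\Delta(\theta,z)=-1+\theta(2+z)-\theta^2(2+z)(3+z)/2$, so
\[
\Delta(\theta,i\omega)=-1+2\theta-\tfrac12\theta^2(6-\omega^2)+i\omega\theta\bigl(1-\tfrac52\theta\bigr).
\]
This vanishes at $\theta=2/5$, $\omega^2=17/2$, with nonzero Jacobian. By Theorem \ref{bif}, $P[N_n=0]+P[N_n=2]$ can be constant for $n\ge3$ while neither term converges. The set $\{0,2,\dots,2k\}$ also fails to be decisive when $k$ is large, although the union of these sets is decisive.

\subsection{Comments and related literature}

Maller and Zhou \cite{MZ} studied the probability that the largest observation is censored, which corresponds to $I=\{0\}$, and gave conditions for it to tend to zero. The exact distribution of $N_n$ was found by Maller, Resnick and Shemehsavar \cite{MRS}, and \cite{MRSZ} surveys related results. A Tauberian converse for quotients of uncensored order statistics is in \cite{SS}.

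For intervals containing $0$ our problem is linear in a power of $r$, and the argument is essentially Karamata's. The new content lies in the other sets, where different powers of $r$ can compensate for one another. We know of no earlier converse or counterexample for them.

Three ideas are borrowed from outside probability. The Lyapunov function for Theorem \ref{lyap} is built with a multiplier of the kind introduced for monotone feedback by Brockett and Willems \cite{BW} and Zames and Falb \cite{ZF}. Hopf bifurcation in five-dimensional positive feedback loops was exhibited by Selgrade \cite{Sel}. The degree argument for Theorem \ref{bif} is a version of those of Chow, Mallet-Paret and Yorke \cite{CMY} and Ize \cite{Ize}. We prove the forms of these results that we use.

\section{Proofs of the Preliminary Theorems}\label{pfs}

\noindent{\bf Proof of Theorem \ref{red}.}
The event $N_n\ge j$ occurs exactly when the $j$ largest observations are censored. Given $Z_{(j+1)}=t$, these observations, listed in random order with their indicators, are i.i.d.\ with the law of an observation conditioned on $Z_1>t$. This proves \eqref{tail}.

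The spacings $Z_{(k)}-Z_{(k+1)}$, $1\le k\le n$, are independent exponentials with rates $k$. So, for $j\le d\le n$,
\[
P[N_n\ge j]=\EE\,\bigl(K_{j+1}\cdots K_d(r^j)\bigr)(Z_{(d+1)}).
\]
Since $1_I(N_n)=\sum_{j=0}^d\varepsilon_j1_{[N_n\ge j]}$, we get \eqref{rep}.

The function $\Phi=\Phi_I[r]$ is bounded and Lipschitz. Also $Z_{(d+1)}-\log n\Rightarrow-\log Y$, where $Y$ has density $y^de^{-y}/d!$. Thus $\Phi(t)\to c$ implies $P[N_n\in I]\to c$.

Conversely, suppose that $P[N_n\in I]\to c$, and let $t_k\to\infty$. Along a subsequence, $\Phi(t_k+\cdot)$ converges locally uniformly on $\R$ to a bounded continuous function $h$. Take $n=\lfloor\lambda e^{t_k}\rfloor$ in \eqref{rep} and let $k\to\infty$. This gives $\EE\,h(-\log(Y/\lambda))=c$, that is,
\[
\int_0^\infty\bigl(h(-\log y)-c\bigr)y^de^{-\lambda y}\,\rmd y=0,\qquad\lambda>0.
\]
By uniqueness of Laplace transforms, $h\equiv c$. Hence $\Phi(t)\to c$.\halmos

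\bigskip\noindent{\bf Proof of Theorem \ref{lyap}.}
Set $1/k_i=0$ for $i>m$, and put
\[
\alpha=\frac1{k_2},\qquad\beta=\frac1{k_4},\qquad\gamma=\frac1{k_1}+\frac1{k_3}>0,\qquad\eta=\frac1{k_1k_3}.
\]
Let $\lambda=\beta/\alpha$ if $m=4$, and $\lambda=0$ otherwise. Terms with zero coefficients are to be omitted below.

Let $u$ solve $u+\alpha u'=x$ with $u(0)=x(0)$, and put $v=u-\beta u'$. If $\alpha>0$, then $u$ and its first $m+1$ derivatives are bounded and Lipschitz. If $\alpha=0$, then $u=v=x$. In either case all the derivatives appearing below are bounded and Lipschitz, and the equation reads
\begin{equation}\label{veq}
(1-\alpha^2D^2)(1-\gamma D+\eta D^2)v=\varphi(x)+e.
\end{equation}

\medskip\noindent{\it A Lyapunov function.}
The left side of \eqref{veq}, multiplied by $v'$, equals $Q'-\gamma(v'^2+\alpha^2v''^2)$, where
\[
Q=\tfrac12v^2+\tfrac12(\eta-\alpha^2)v'^2+\alpha^2\gamma\,v'v''-\alpha^2\eta\bigl(v'v'''-\tfrac12v''^2\bigr).
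\]
For the right side, note that $v'=(1+\lambda)u'-\lambda x'$. Also $\varphi(x)u'\ge\varphi(u)u'$, because $x-u=\alpha u'$ and $\varphi$ is increasing. If $J$ is a primitive of $\varphi$, it follows that
\[
\varphi(x)v'\ge\bigl((1+\lambda)J(u)-\lambda J(x)\bigr)'.
\]
So the bounded function $V=Q-(1+\lambda)J(u)+\lambda J(x)$ satisfies
\[
V'\ge\gamma v'^2+ev'\ge\frac\gamma2v'^2-\frac{e^2}{2\gamma}.
\]
Put $W(t)=\int_t^{t+1}v'^2$ and $\epsilon(t)=\sup_{s\ge t}e(s)^2/(2\gamma)$, so that $\epsilon(t)\to0$. Then
\begin{equation}\label{Vinc}
V(t+1)\ge V(t)+\frac\gamma2W(t)-\epsilon(t),\qquad
\inf_{0\le s\le1}V(t+s)\ge V(t)-\epsilon(t).
\end{equation}

\medskip\noindent{\it Times at which $W$ is small.}
Suppose that $t_k\to\infty$ and $W(t_k)\to0$. We claim that, along a subsequence,
\begin{equation}\label{claim}
x(t_k)\to\xi\quad\text{and}\quad V(t_k)\to\tfrac12\xi^2-J(\xi),\quad\text{for some $\xi$ with }\varphi(\xi)=\xi.
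\end{equation}
By the Arzel\`a-Ascoli theorem we may assume that the translates by $t_k$ of $x$, $u$, $v$ and the derivatives used above converge uniformly on $[0,1]$. Denote the limits by $\hat x,\hat u,\hat v$.

Since $W(t_k)\to0$, $\hat v$ is a constant $\xi$. Then \eqref{veq} gives $\varphi(\hat x)\equiv\xi$, so $\hat x$ is constant. If $\beta=0$, then $\hat u=\xi$. If $\beta>0$, then $\hat u(t)=\xi+Ce^{t/\beta}$, and the constancy of $\hat u+\alpha\hat u'=\hat x$ forces $C=0$. Thus $\hat x=\hat u=\hat v=\xi$, which proves \eqref{claim}.

\medskip\noindent{\it Convergence.}
Suppose that $V$ does not converge. Only finitely many limits of $V(t_k)$ are possible in \eqref{claim}. Choose an interval $[b,b']$ containing none of them, with
\[
\liminf V<b<b'<\limsup V.
\]
By \eqref{claim}, $W(t)$ is bounded away from zero on the set of large $t$ for which $V(t)\in[b,b']$. By \eqref{Vinc}, $V(t+1)\ge V(t)$ for all sufficiently large $t$ in this set.

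Take $t_0$ so large that this holds beyond $t_0$, with $V(t_0)>b'$ and $2\epsilon(t_0)<b'-b$. Induction using \eqref{Vinc} gives $V(t_0+k)\ge b'-\epsilon(t_0)$ for every integer $k\ge0$. Hence $V(t)>b$ for all $t\ge t_0$, a contradiction.

So $V$ converges, and \eqref{Vinc} gives $W(t)\to0$. By \eqref{claim}, every limit point of $x$ is a fixed point of $\varphi$. The limit points form an interval and the fixed points form a finite set, so $x$ converges.\halmos

\bigskip\noindent{\bf Proof of Theorem \ref{bif}.}
If $\Delta(\theta,i\omega)=0$ with $\theta,\omega$ real, then $\Delta(\theta,z)$ and $\Delta(\theta,-z)$ have a common root. Their resultant is a polynomial in $\theta$. It is not identically zero, because as $\theta\to\infty$ the roots of $\Delta(\theta,\cdot)$ tend to the negative numbers $-a-1,\dots,-d$. So only finitely many $\theta\in(0,1)$ occur, each with finitely many $\omega$.

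Now choose a zero $\lambda_0=(\theta_0,\omega_0)$ of nonzero index. Take $\omega_0$ as large as possible for the chosen $\theta_0$.

\medskip\noindent{\it Reduction to finitely many harmonics.}
We seek $r(t)=\theta+w(\omega t)$ with $\Phi_I[r]$ constant. Here $\lambda=(\theta,\omega)$ is near $\lambda_0$, and $w(s)=\sum_{l\ne0}w_le^{-ils}$ is real and small in the norm $\sum e^{|l|}|w_l|$.

With constants adjoined, the functions of finite norm form a Banach algebra. The operator $K_k$ multiplies the $l$th coefficient by $(1+il\omega/k)^{-1}$. The $\omega$-derivative of this factor has modulus at most $1/(2\omega)$, so $K_k$ depends continuously on $\omega$ in operator norm.

Let $\Psi(\lambda,w)$ be $\Phi_I[r]$ minus its mean, regarded as a function of $s=\omega t$. It is a polynomial in $w$ whose coefficients are continuous in $\lambda$. It vanishes at $w=0$ and commutes with translations of $s$. Its linear part multiplies $w_l$ by $\mu_l(\lambda)=\mu(\theta,il\omega)$, where
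\[
\mu(\theta,z)=\sum_{j=a}^d\varepsilon_j\,j\theta^{j-1}\prod_{k=j+1}^d(1+z/k)^{-1}
=\frac{a\theta^{a-1}\Delta(\theta,z)}{\prod_{k=a+1}^d(1+z/k)}.
\]
As $|l|\to\infty$, $\mu_l(\lambda_0)\to-d\theta_0^{d-1}\ne0$. Hence $L=\{l\ge1:\mu_l(\lambda_0)=0\}$ is a finite set containing $1$, and the linear part is boundedly invertible on the harmonics outside $\pm L$.

By the implicit function theorem, the equations for those harmonics determine them as a continuous function of $\lambda$ and $\zeta=(w_l)_{l\in L}\in\C^L$. The linear part is diagonal, so this function is $O(|\zeta|^2)$, uniformly for $\lambda$ near $\lambda_0$. The equations that remain have the form
\begin{equation}\label{psi}
\psi_l(\lambda,\zeta)=\mu_l(\lambda)\zeta_l+O(|\zeta|^2)=0,\qquad l\in L.
\end{equation}
By uniqueness in the implicit function theorem, replacing each $\zeta_j$ by $e^{ijs}\zeta_j$ multiplies $\psi_l$ by $e^{ils}$.

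\medskip\noindent{\it Solving the reduced equations.}
Let $B$ be a small closed disc centred at $\lambda_0$, in which the $\mu_l$, $l\in L$, vanish only at the centre. The winding number of $\mu_l$ along $\partial B$ is the index of the zero $(\theta_0,l\omega_0)$. By the choice of $\omega_0$, it is some $\iota\ne0$ for $l=1$, and it is $0$ for $l>1$.

Substitute $\zeta_l=\xi_l^{\,l}$, with $\xi$ on the sphere of radius $\epsilon$ in $\C^L$. Multiplying $\xi$ by $e^{is}$ then multiplies $\psi_l$ by $e^{ils}$. So $\psi$ is a section of the bundle $\bigoplus_{l\in L}\mathcal O(l)$ over $B\times\C P^{|L|-1}$. The real rank of this bundle equals the dimension of the base. A section with no zero on the boundary therefore has an algebraic number of zeros, which is unchanged by homotopies that create no boundary zero.

For small $\epsilon$, the linear term in \eqref{psi} dominates the remainder when $\lambda\in\partial B$, so we may deform the remainder to zero. For $l>1$ we may then deform $\mu_l$ to $1$, since its winding number is zero. We arrive at the section
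\[
\bigl(\mu_1(\lambda)\xi_1,\ (\xi_l^{\,l})_{l\in L,\,l>1}\bigr).
\]
Its only zero is at $\lambda=\lambda_0$, $\xi=[1:0:\dots:0]$, with local degree $\pm\iota\prod_{l\in L}l\ne0$. Hence \eqref{psi} has a solution with $\lambda\in B$ and $\zeta\ne0$. (When $L=\{1\}$, this is just the planar winding number argument.)

Shrinking $B$, and then $\epsilon$, we obtain nonconstant periodic real analytic functions $r$ for which $\Phi_I[r]$ is constant and $\sup(|r-\theta_0|+|r'|+|r''|)$ is as small as we please.

\medskip\noindent{\it The model.}
For such an $r$ put $q=r-r'$. Then $0<q<1$, and $r=K_1q$ because $r$ is bounded. Let $t(x)$ be the inverse of the function $t\mapsto\int_0^tq$. Take $p=1$ and
\[
1-G(x)=e^{-x},\qquad1-F(x)=e^{x-t(x)},\qquad x\ge0.
\]
The hazard of $F$ is $1/q(t(x))-1$, which is positive, periodic and real analytic. We have $\Hbar(x)=e^{-t(x)}$, and an observation at $x$ is censored with probability $q(t(x))$. So $q$ and $r$ are the functions which Section \ref{prelim} attaches to this model.

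Evaluating at $t(x)$, we have
\[
f=\frac{q}{1-q},\qquad f'=\frac{q'}{q(1-q)^2}.
\]
This gives property (a), with $\kappa=\theta_0/(1-\theta_0)$. Property (b) follows from \eqref{rep}. Property (c) holds because $r$ is periodic and not constant.\halmos

\section{Proof of Theorem \ref{main}}\label{pfmain}

If $r(t)\to\theta$, then \eqref{geo} follows from \eqref{tail}. Conversely, $\Phi_{\{0\}}[r]=1-r$, so by Theorem \ref{red} the case $j=1$ of \eqref{geo} implies $r(t)\to\theta$. This proves Part 1.

\subsection{The decisive intervals}

Suppose that $P[N_n\in I]\to c$, so that $\Phi_I[r](t)\to c$ by Theorem \ref{red}. If $0\in I$, then $\Phi_I[r]=1-r^d$, and $r$ converges.

Otherwise $I=\{a,\dots,d-1\}$, with $a\ge1$ and $m=d-a\le4$. Put
\[
x=K_{a+1}\cdots K_d(r^a),\qquad\varphi(y)={\rm sgn}(y-c)\,|y-c|^{a/d}.
\]
Since $r^a$ is bounded and Lipschitz, $x$ has the regularity required in Theorem \ref{lyap}. The function $\varphi$ is uniformly continuous and strictly increasing. It is strictly convex on one side of $c$ and strictly concave on the other, so it has finitely many fixed points.

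Now $x-r^d=\Phi_I[r]\to c$, and therefore
\[
\prod_{k=a+1}^d(1-D/k)\,x=r^a=\varphi(r^d+c)=\varphi(x)+o(1).
\]
By Theorem \ref{lyap}, $x$ converges. Hence so does $r^d=x-\Phi_I[r]$, and Condition B holds. This proves Part 2.

\subsection{The other intervals}

Let $I=\{a,\dots,d-1\}$, with $a\ge1$ and $m\ge5$. By \eqref{Delta},
\[
\Delta(\theta,i\omega)=1-\theta^mR(\omega)e^{i\vartheta(\omega)},
\]
where
\[
R(\omega)=\prod_{k=a}^{d-1}\Bigl|1+\frac{1+i\omega}k\Bigr|>1,\qquad
\vartheta(\omega)=\sum_{k=a+1}^d\arctan\frac\omega k.
\]
The function $\vartheta$ has positive derivative, and it increases from $0$ to $m\pi/2>2\pi$. So $\vartheta(\omega_0)=2\pi$ for some $\omega_0>0$. Put $\theta_0=R(\omega_0)^{-1/m}\in(0,1)$.

Then $(\theta_0,\omega_0)$ is a zero. At this point the $\theta$-derivative is the real number $-m/\theta_0$, and the $\omega$-derivative has imaginary part $-\vartheta'(\omega_0)\ne0$. The Jacobian is nonzero, so the index is $\pm1$. Theorem \ref{bif} now gives Part 3.\halmos

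\section{Proof of Theorem \ref{gen}}\label{pfother}

\subsection{Sets of large span}

Let $\rho(\theta)$ be the number of roots of $\Delta(\theta,\cdot)$ with positive real part. Let $\nu$ be the number of roots of $\Delta(\cdot,0)$ in $(0,1)$. All roots are counted with multiplicity, and the constants implied by $O(\cdot)$ below are absolute. We show that, as $\theta$ increases, more roots leave the right half-plane than can be accounted for by passage through $z=0$.

\medskip\noindent{\it A winding number inequality.}
Suppose that $I$ does not admit periodic counterexamples. By Theorem \ref{bif}, every zero of $\Delta(\theta,i\omega)$ in $(0,1)\times(0,\infty)$ has index zero.

For all but finitely many $\theta\in(0,1)$, the polynomial $\Delta(\theta,\cdot)$ has no root on the imaginary axis. Take two such values $\theta_1<\theta_2$. For small $\omega_1>0$ and large $\omega_2$, the winding number of $\Delta(\theta,i\omega)$ around $[\theta_1,\theta_2]\times[\omega_1,\omega_2]$ is zero. Let $\omega_1\to0$ and $\omega_2\to\infty$, and consider the change of argument on each side.

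On the side $\theta=\theta_i$, traversed with $\omega$ increasing, the change tends to $\frac\pi2(m-2\rho(\theta_i))$, because the polynomial has real coefficients. On the side $\omega=\omega_2$ it tends to zero, because the term of degree $m$ in $z$ dominates.

On the side $\omega=\omega_1$, factorise $\Delta(\cdot,i\omega_1)$, whose roots converge to those of $\Delta(\cdot,0)$. Each root converging to a point of $(\theta_1,\theta_2)$ contributes at most $\pi$ in absolute value. The product of the other linear factors converges to a real polynomial with no zero on $[\theta_1,\theta_2]$, so its contribution tends to zero. Consequently
\begin{equation}\label{wind}
|\rho(\theta_1)-\rho(\theta_2)|\le\nu.
\end{equation}

\medskip\noindent{\it A bound for $\nu$.}
We use the theorem of Erd\H os and Tur\'an \cite{ET}. For a polynomial $\sum_{l=0}^mb_l\theta^l$ with $b_0b_m\ne0$, the number of roots in a sector of angle $\phi$ at the origin differs from $m\phi/2\pi$ by at most
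\[
16\Bigl(m\log\frac{\sum_l|b_l|}{\sqrt{|b_0b_m|}}\Bigr)^{1/2}.
\]
Here $\Delta(\theta,0)=\sum_{j=a}^d\varepsilon_j(j/a)\theta^{j-a}$, so $|b_0b_m|\ge1$ and $\sum|b_l|\le(m+1)^2$. Shrinking the sector to the positive axis gives
\begin{equation}\label{nu}
\nu\le16\sqrt{2m\log(m+1)}.
\end{equation}

\medskip\noindent{\it Small $\theta$.}
As $\theta\to0$, the polynomial $\Delta(\theta,(d-1)\zeta/\theta)$ in $\zeta$ converges to a nonzero multiple of $\zeta^m+c_1\zeta^{m-1}+\dots+c_m$, where
\[
|c_l|=|\varepsilon_{d-l}|\prod_{k=d-l}^{d-1}\frac k{d-1}\le1.
\]
Since $d-1\ge m$, we also have $|c_m|\ge m!/m^m\ge e^{-m}$.

The roots $\zeta_i$ of the limit satisfy $|\zeta_i|\le2$, $|\sum\zeta_i|\le1$ and $|\sum\zeta_i^2|=|c_1^2-2c_2|\le3$. The inequality of the means gives $\sum|\zeta_i|^2\ge m/e^2$. With $y_i={\rm Re}\,\zeta_i$, it follows that
\[
4\sum|y_i|\ge2\sum y_i^2=\sum|\zeta_i|^2+{\rm Re}\sum\zeta_i^2\ge\frac m{e^2}-3.
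\]
Hence
\[
\#\{i:y_i>0\}\ge\frac14\Bigl(\sum|y_i|+\sum y_i\Bigr)\ge\frac1{16}\Bigl(\frac m{e^2}-7\Bigr).
\]
By continuity of the roots,
\begin{equation}\label{small}
\rho(\theta)\ge m/120-1\quad\text{for all sufficiently small }\theta>0.
\end{equation}

\medskip\noindent{\it $\theta$ near $1$.}
Put $v=(1+z)/d$ and $\delta=m^{-1/3}$, and write
\[
S(v)=\Delta(1,z)=\sum_{j=a}^d\varepsilon_j\Pi_j(v),\qquad\Pi_j(v)=\prod_{k=a}^{j-1}(1+dv/k).
\]
We count the roots of $S$ with ${\rm Re}\,v\ge0$, treating large and small $|v|$ separately.

If $|1+v|>1$ and $\lambda\ge1$, then $|1+\lambda v|\ge|1+v|$, by convexity in $\lambda$. So $S/\Pi_d$ is analytic and bounded by $m+1$ on $|1+v|>1$, and it equals $-1$ at infinity. Apply Jensen's formula in the variable $1/(1+v)$. A root with ${\rm Re}\,v\ge0$ and $|v|\ge\delta$ has $|1+v|^2\ge1+\delta^2$, so the number of such roots is at most
\[
\frac{2\log(m+1)}{\log(1+\delta^2)}=O\bigl(m^{2/3}\log(m+1)\bigr).
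\]

At $v=\delta$, the nonzero terms of $S$ alternate in sign and increase in modulus. Therefore
\[
|S(\delta)|\ge\Pi_d(\delta)-\Pi_{d-1}(\delta)\ge\delta.
\]
For $k=a+l-1$ with $1\le l\le m$ we have $d/k\le2m/l$. Using $\log(1+y)\le\sqrt y$, we get, on the disc $|v-\delta|\le4\delta$,
\[
\log|S(v)|\le\log(m+1)+\sum_{l=1}^m\sqrt{10\delta m/l}\le\log(m+1)+2m\sqrt{10\delta}.
\]
By Jensen's formula, $S$ has $O(m^{5/6})$ roots in $|v-\delta|\le2\delta$. This disc contains $|v|\le\delta$.

Thus $\Delta(1,\cdot)$ has $O(m^{5/6})$ roots in the closed right half-plane. By continuity of the roots,
\begin{equation}\label{large}
\rho(\theta)=O(m^{5/6})\quad\text{for all $\theta$ sufficiently close to }1.
\end{equation}
Once $m$ exceeds an absolute constant, \eqref{nu}, \eqref{small} and \eqref{large} contradict \eqref{wind}. This proves Part 1.

\subsection{The even integers}

For $0<s\le1$ put $A(s)=s\,r(-\log s)$, with $A(0)=0$, and put $B(s)=s-A(s)$. These are the subdistribution functions of $\Hbar(T_1)$ for censored and for uncensored observations. If $A(1)=1$, then $r\equiv1$ and Condition B holds, so assume that $A(1)<1$.

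Conditioning on the largest uncensored observation, as in \cite[(2.12)]{MRS}, gives
\[
P[N_n=j]=n\binom{n-1}j\int_0^1A(s)^j(1-s)^{n-1-j}\,\rmd B(s),\qquad 0\le j<n.
\]
Also $P[N_n=n]=A(1)^n\to0$. Hence
\[
\EE(-1)^{N_n}=n\int_0^1\bigl(1-s-A(s)\bigr)^{n-1}\,\rmd B(s)+o(1).
\]
Under the substitution $y=s+A(s)$, the measure $\rmd B$ has a density $b(y)\in[0,1]$, supported on $[0,1+A(1)]$. The range $y>1$ contributes at most $A(1)^n$. By Scheff\'e's lemma it follows that
\[
\EE(-1)^{N_n}=n\int_0^\infty e^{-ny}b(y)\,\rmd y+o(1).
\]

Suppose that $P[N_n\text{ is even}]$ converges. The Laplace transform of $b$ is monotone, so $\lambda\int_0^\infty e^{-\lambda y}b(y)\,\rmd y$ converges as $\lambda\to\infty$ through real values. By Karamata's Tauberian theorem \cite[Sect.~1.7]{BGT}, $y^{-1}\int_0^yb$ has the same limit as $y\downarrow0$. But
\[
\frac1y\int_0^yb=\frac{B(s)}{s+A(s)}=\frac{1-r(-\log s)}{1+r(-\log s)}.
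\]
So $r$ converges, which proves Part 2.

\subsection{Von Mises distributions}

For large $t=-\log\Hbar(x)$ we have $q(t)=f(x)/(f(x)+g(x))$ and $\rmd t/\rmd x=1/f+1/g$. Hence, almost everywhere,
\[
|q'(t)|=\frac{fg\,|f'g-fg'|}{(f+g)^3}\le|f'|+|g'|\to0.
\]
Thus $q(t+s)-q(t)\to0$ for each $s$. By dominated convergence, first in $r=K_1q$ and then in \eqref{Phi},
\[
\Phi_I[r](t)-\sum_{j=0}^d\varepsilon_jq(t)^j\to0.
\]
If $P[N_n\in I]\to c$, Theorem \ref{red} shows that every limit point of $q$ is a root of the nonconstant polynomial $\sum_j\varepsilon_j\theta^j-c$. Since $q$ is eventually continuous, its limit points form an interval. So $q$ converges, and $f/g=q/(1-q)$ converges in $[0,\infty]$. This proves Part 3.\halmos

\end{document}
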